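\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\fr}{f_\mathrm{r}}
\newcommand{\ur}{u_\mathrm{r}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Contraction of Continuation Method for
Suboptimal Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the theorem of Shima, Ito, and Miyano
that two matrix inequalities imply the contraction inequality for model
predictive control (MPC) by the continuation method.
The setting is theirs: the cost is unconstrained and uniformly strongly
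convex in the inputs, the plant is Lipschitz in the input, the plant
metric is bounded above, and the optimizer metric has a large enough
weight. We use only the product rule and one completed square, and we
obtain the same contraction rates with a weight that is never larger.
The upper bound on the plant metric appears in the original proof but not
in the original statement. A scalar example shows that it cannot be
dropped and that our bound on the weight is sharp.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{M}{odel} predictive control (MPC) computes its input from
an optimal control problem (OCP), which often cannot be solved exactly in
real time. The continuation method \cite{ohtsuka} instead updates the
input sequence by a differential equation that drives the gradient of the
cost to zero. The applied input is then suboptimal, and one must ask
whether the plant still approaches the optimally controlled trajectory.

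Shima, Ito, and Miyano \cite{shima} studied this question by contraction
theory \cite{lohmiller}. They combined a metric $P$ for the plant and a
metric $Q$ for the optimizer into one metric $M$. Their main theorem
\cite[Theorem~1]{shima} reduces the contraction inequality for $M$ to one
inequality for $P$ and one for $Q$. Its proof has three stages: a block
formula for the derivative of $M$, a Schur complement estimate of that
formula, and a conversion between two forms of the plant dynamics.

This letter proves the theorem without any of these stages. We
differentiate the squared lengths of the variations of the state and of
the gradient. The two assumed inequalities appear directly in these
derivatives, and a single cross term remains to be absorbed.

The hypotheses are those used in \cite{shima}: a uniformly strongly convex
cost, a plant that is Lipschitz in the input, and a constant upper bound
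on $P$. The last one is not listed in \cite[Theorem~1]{shima}, but it
enters the proof there as the constant $p_{\max}$, from which the weight
of $Q$ in $M$ is chosen. We state the bound and the weight explicitly,
and we show that the theorem is false if the bound is omitted.

Section II recalls the setting. Section III states and proves the theorem.
Section IV examines the weight and the bound on $P$ in a scalar example.

\subsection{Related Work}

The metric, the matrix inequalities, and the theorem are due to
\cite{shima}, and we know of no other proof of the theorem. No result of
\cite{shima} is used below.

Our final step is the classical argument for cascades, which gives the
driving subsystem a large weight; see \cite{lohmiller,russo,simpson} for
cascades of contracting systems. Differentiating a quadratic form along
variations, with or without an input, is also standard
\cite{forni,manchester}. The idea that a sensitivity feedforward turns a
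feedback loop into a cascade appears in \cite{picallo}, and \cite{shima}
designs $M$ around this hierarchy. Our contribution is to carry out the
cascade argument directly on the hypotheses of \cite{shima}, with no
change of coordinates and no appeal to a cascade theorem.

The recent study \cite{lure} also treats contraction of closed-loop MPC.
It concerns discrete-time linear plants whose OCP is solved exactly.

\subsection{Notation}

We keep the symbols of \cite{shima}. Thus
$\langle S\rangle\coloneqq S+S^\top$, and $[v;w]$ stacks two vectors.
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$,
and $\|v\|_W\coloneqq(v^\top Wv)^{1/2}$ for $W\succ0$. We call a symmetric
matrix function $W$ uniformly positive definite when
$W\succeq\epsilon I$ everywhere for some constant $\epsilon>0$; this
includes no upper bound. Every function is smooth, and arguments are
dropped when they are clear.

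\section{PRELIMINARIES}

\subsection{Contraction and Variations}

For dynamics $\dot y=F(y,w,t)$ with input $w$, a symmetric matrix function
$W(y,t)$, and $\beta\in\R$, define
\begin{align*}
 \LL[W,F,y,\beta]\coloneqq
 \sum_i F_i\frac{\partial W}{\partial y_i}+\frac{\partial W}{\partial t}
 +\left\langle W\frac{\partial F}{\partial y}\right\rangle+\beta W .
\end{align*}
The input may be absent.

\begin{definition}
Dynamics $\dot y=F(y,t)$ is contracting if $\LL[W,F,y,\gamma]\preceq0$
everywhere for some uniformly positive definite $W$ and some $\gamma>0$.
\end{definition}

Let $y(t,\theta)$ be a smooth family of solutions with inputs
$w(t,\theta)$, where $\theta$ is a scalar parameter. Write
$\delta\coloneqq\partial/\partial\theta$. Since $\delta$ commutes with the
time derivative, we have
$\ddt\delta y=\frac{\partial F}{\partial y}\delta y
+\frac{\partial F}{\partial w}\delta w$.
The product rule then gives
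\begin{align}
 (\ddt+\beta)\big(\delta y^\top W\delta y\big)
 &=\delta y^\top\LL[W,F,y,\beta]\,\delta y \notag\\
 &\quad+2\,\delta y^\top W\frac{\partial F}{\partial w}\,\delta w .
 \label{product}
\end{align}
The last term is absent when there is no input.

\subsection{Continuation Method \cite{ohtsuka,shima}}

The plant is $\dot x=f(x,u,t)$ with $x\in\R^n$ and $u\in\R^m$. For a
horizon $h$, let $U=[u^0;\ldots;u^{h-1}]\in\R^{hm}$ be the input sequence,
and let $\Pi_0\coloneqq[I_m\ 0\ \cdots\ 0]$ select $u^0$. The OCP
minimizes, without constraints, a cost $V(U,x,t)$ formed from a stage cost
$\ell$ and a terminal cost $\Phi$ along a discretized prediction. The
particular form of $V$ plays no role in the proof. Set
\begin{align*}
 \zeta(U,x,t)\coloneqq\nabla_UV(U,x,t),\qquad
 H\coloneqq\frac{\partial\zeta}{\partial U}.
\end{align*}

\begin{assumption}\label{ass:H}
For some constant $\lambda_H>0$, $H\succeq\lambda_HI_{hm}$ everywhere.
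\end{assumption}

Under this assumption, $\|H^{-1}\|\le1/\lambda_H$, and $V$ has a unique
minimizer $U^\ast(x,t)$. It is the only zero of $\zeta(\cdot,x,t)$ and is
smooth by the implicit function theorem.

Given a function $\eta:\R^{hm}\times\R\to\R^{hm}$, the continuation method
applies $u=\Pi_0U$ and updates $U$ by
\begin{align}
 \dot U=H^{-1}\left(\eta(\zeta,t)
 -\frac{\partial\zeta}{\partial x}f(x,\Pi_0U,t)
 -\frac{\partial\zeta}{\partial t}\right).
 \label{update}
\end{align}
By the chain rule, $z\coloneqq\zeta(U,x,t)$ then obeys the
\emph{virtual dynamics}
\begin{align}
 \dot z=\eta(z,t). \label{virtual}
\end{align}

\subsection{Problem Setting}

With $s\coloneqq[x;U]$, write the plant with $u=\Pi_0U$, together with
\eqref{update}, as
\begin{align}
 \dot s=\phi(s,t). \label{closed}
\end{align}
Our goal is the contraction inequality
\begin{align}
 \LL[M,\phi,s,\gamma]\preceq0\qquad\forall s\in\R^{n+hm},\ t\in\R
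 \label{goal}
\end{align}
for the metric $M$ of \cite{shima}.

\section{MAIN RESULT}

Subsection A recalls $M$. Subsection B states the theorem and its
consequence for trajectories. Subsection C proves the theorem, using
nothing but Section II and the definitions in Subsections A and B.

\subsection{Contraction Metric}

Let $P(x,t)\succeq p_{\min}I_n$ and $Q(z,t)\succeq q_{\min}I_{hm}$ be
symmetric, with constants $p_{\min},q_{\min}>0$. For a weight $\kappa>0$,
define
\begin{align}
 M\coloneqq\begin{bmatrix}P&0\\0&0\end{bmatrix}
 +\kappa\left(\frac{\partial\zeta}{\partial s}\right)^{\!\top}
 Q(\zeta,t)\,\frac{\partial\zeta}{\partial s}.
 \label{metric}
\end{align}
Equivalently, every vector $\delta s=[\delta x;\delta U]$ satisfies
\begin{align}
 \delta s^\top M\delta s=\|\delta x\|_P^2+\kappa\|\delta z\|_Q^2,\quad
 \delta z=\frac{\partial\zeta}{\partial x}\delta x+H\delta U .
 \label{form}
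\end{align}
The following assumption and lemma, both from \cite{shima}, are needed
only for Corollary~\ref{cor}.

\begin{assumption}\label{ass:zeta}
For some constant $c_x^\zeta>0$,
$\|\partial\zeta/\partial x\|\le c_x^\zeta$ everywhere.
\end{assumption}

\begin{lemma}\label{lem}
Assumptions \ref{ass:H} and \ref{ass:zeta} make $M$ uniformly positive
definite.
\end{lemma}

\begin{proof}
Solving the second equation of \eqref{form} for $\delta U$ yields
$\|\delta s\|\le(1+c_x^\zeta/\lambda_H)\|\delta x\|+\|\delta z\|/\lambda_H$.
By the first equation, $p_{\min}\|\delta x\|^2$ and
$\kappa q_{\min}\|\delta z\|^2$ are each at most
$\delta s^\top M\delta s$.
\end{proof}

\subsection{Matrix Inequalities for Contraction}

Measuring the input from its optimal value puts the plant in the form
\begin{align}
 \dot x&=\fr(x,\ur,t)\coloneqq f(x,\Pi_0U^\ast(x,t)+\ur,t),
 \label{residual}\\
 \ur&\coloneqq\Pi_0\big(U-U^\ast(x,t)\big). \label{ur}
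\end{align}
As in \cite{shima}, define
\begin{align*}
 P_{xU}\coloneqq P\frac{\partial\fr}{\partial\ur}\Pi_0,\qquad
 K\coloneqq-H^{-1}\frac{\partial\zeta}{\partial x}
 -\frac{\partial U^\ast}{\partial x}.
\end{align*}

\begin{assumption}\label{ass:f}
For some constant $c_u^f>0$, $\|\partial f/\partial u\|\le c_u^f$
everywhere.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{ass:H} and \ref{ass:f} hold, and let
$p_{\min}I_n\preceq P\preceq p_{\max}I_n$ and $Q\succeq q_{\min}I_{hm}$
with positive constants. Suppose that, for some $\beta_x,\beta_z>0$,
\begin{align}
 \LL[P,\fr,x,\beta_x]+\langle P_{xU}K\rangle&\preceq0
 \qquad\forall U,x,t, \label{ineqP}\\
 \LL[Q,\eta,z,\beta_z]&\preceq0\qquad\forall z,t, \label{ineqQ}
\end{align}
where $\ur$ is given by \eqref{ur}. Then $M$ in \eqref{metric} satisfies
\eqref{goal} whenever $0<\gamma<\min\{\beta_x,\beta_z\}$ and
\begin{align}
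 \kappa\ge\frac{c^2}{(\beta_x-\gamma)(\beta_z-\gamma)},\qquad
 c\coloneqq\frac{c_u^f}{\lambda_H}\sqrt{\frac{p_{\max}}{q_{\min}}}.
 \label{kappa}
\end{align}
\end{theorem}

The proof in \cite{shima} covers the same range of $\gamma$ and takes
$\kappa$ equal to $p_{\max}/p_{\min}$ times the threshold in
\eqref{kappa}. That choice is therefore included in Theorem~\ref{thm}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm} and Assumption~\ref{ass:zeta},
\eqref{closed} is contracting. Suppose also that $\eta(0,t)=0$ for all $t$
and that all solutions of \eqref{closed} exist for all future times. Then
every solution converges exponentially to
$s^\ast\coloneqq[x^\ast;U^\ast(x^\ast,t)]$, where $x^\ast$ is any solution
of the optimally controlled dynamics $\dot x^\ast=\fr(x^\ast,0,t)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm} and Lemma~\ref{lem} give contraction. The solution of
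\eqref{closed} starting at $s^\ast(t_0)$ has $z\equiv0$ by
\eqref{virtual}. Hence it has $U\equiv U^\ast(x,t)$ and equals $s^\ast$.
Consider the solutions starting on the segment from $s^\ast(t_0)$ to
$s(t_0)$, parametrized by $\theta\in[0,1]$. By \eqref{product},
\eqref{goal}, and Lemma~\ref{lem}, they satisfy
$\|\delta s\|\le Ce^{-\gamma(t-t_0)/2}$ for $t\ge t_0$, with $C$
independent of $t$ and $\theta$. Integration over $\theta$ gives the same
bound for $\|s-s^\ast\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Fix $t_0\in\R$ and $s_0,v\in\R^{n+hm}$. Let $s(t,\theta)$ solve
\eqref{closed} with $s(t_0,\theta)=s_0+\theta v$. This family is defined
and smooth near $(t_0,0)$, by smooth dependence on initial data
\cite[Ch.~V]{hartman}. Along it, $x$ obeys \eqref{residual} and $z$ obeys
\eqref{virtual}. Put $a\coloneqq\|\delta x\|_P$ and
$b\coloneqq\|\delta z\|_Q$.

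Differentiate \eqref{ur} in $\theta$ and eliminate $\delta U$ by
\eqref{form}:
\begin{align*}
 \delta\ur
 =\Pi_0\Big(\delta U-\frac{\partial U^\ast}{\partial x}\delta x\Big)
 =\Pi_0\big(K\delta x+H^{-1}\delta z\big).
\end{align*}
Thus \eqref{product}, applied to \eqref{residual} and to \eqref{virtual},
gives
\begin{align*}
 (\ddt+\beta_x)a^2
 &=\delta x^\top\big(\LL[P,\fr,x,\beta_x]
   +\langle P_{xU}K\rangle\big)\delta x\\
 &\quad+2\,\delta x^\top P_{xU}H^{-1}\delta z\ \le\ 2cab,\\
 (\ddt+\beta_z)b^2
 &=\delta z^\top\LL[Q,\eta,z,\beta_z]\,\delta z\ \le\ 0 .
\end{align*}
Here we used \eqref{ineqP}, \eqref{ineqQ}, and the Cauchy--Schwarz bound
\begin{align}
 \delta x^\top P_{xU}H^{-1}\delta z
 \le a\,\Big\|\frac{\partial f}{\partial u}\Pi_0H^{-1}\delta z\Big\|_P
 \le cab,
 \label{cross}
\end{align}
whose last step follows from $P\preceq p_{\max}I_n$,
Assumptions \ref{ass:H} and \ref{ass:f}, and
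$\|\delta z\|\le b/\sqrt{q_{\min}}$.

Now apply \eqref{product} to \eqref{closed}. By \eqref{form}, the two
estimates above, and \eqref{kappa},
\begin{align*}
 &\delta s^\top\LL[M,\phi,s,\gamma]\,\delta s
 =(\ddt+\gamma)(a^2+\kappa b^2)\\
 &\qquad\le-(\beta_x-\gamma)a^2+2cab-\kappa(\beta_z-\gamma)b^2\\
 &\qquad\le-(\beta_x-\gamma)\Big(a-\frac{cb}{\beta_x-\gamma}\Big)^2\le0 .
\end{align*}
At $(t,\theta)=(t_0,0)$ we have $s=s_0$ and $\delta s=v$. Since $t_0$,
$s_0$, and $v$ are arbitrary, \eqref{goal} follows.
\end{proof}

\begin{remark}
The constant $p_{\max}$ and Assumption~\ref{ass:f} are used only in
\eqref{cross}. The theorem therefore remains true without them, even for
unbounded $P$, for any constant $c>0$ such that
$\|P^{-1/2}P_{xU}H^{-1}Q(\zeta,t)^{-1/2}\|\le c$ everywhere.
\end{remark}

\section{ANALYTICAL VERIFICATION}

\subsection{Problem Setting}

Take $n=m=h=1$, $\ell=u^2/2$, and $\Phi=0$. For a smooth function
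$g(t)\ge0$, let
\begin{align*}
 f=-(1+\dot g)x+u,\quad \eta=-z,\quad P=e^{2g},\quad Q=1 .
\end{align*}
Then $\zeta=U$, $H=1$, $U^\ast=0$, $K=0$, and $\fr=f$.
Assumptions \ref{ass:H}--\ref{ass:f} hold with $\lambda_H=c_u^f=1$, and
$P,Q\ge1$. Both \eqref{ineqP} and \eqref{ineqQ} hold with equality for
$\beta_x=\beta_z=2$. The closed loop is
\begin{align}
 \dot x=-(1+\dot g)x+U,\qquad\dot U=-U. \label{example}
\end{align}

\subsection{Sharpness of the Weight}

In this example $M=\operatorname{diag}(P,\kappa)$, and
\begin{align*}
 \LL[M,\phi,s,\gamma]
 =\begin{bmatrix}(\gamma-2)P&P\\P&(\gamma-2)\kappa\end{bmatrix}.
\end{align*}
From the diagonal entries and the determinant, \eqref{goal} holds if and
only if
\begin{align}
 \gamma<2\quad\text{and}\quad\kappa(2-\gamma)^2\ge\sup_tP(t).
 \label{exact}
\end{align}
For bounded $g$, this is exactly \eqref{kappa} with $p_{\max}=\sup_tP(t)$
and $q_{\min}=1$. Hence the threshold cannot be lowered in general. In
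particular, $\kappa$ cannot be prescribed arbitrarily: no $\gamma>0$
works here if $\kappa\le1/4$.

\subsection{The Upper Bound on $P$ Cannot Be Dropped}

For unbounded $g$, no pair $(\kappa,\gamma)$ satisfies \eqref{exact},
although every hypothesis listed in \cite[Theorem~1]{shima} holds. That
theorem must therefore be read with the upper bound used in its proof.

Changing the metric does not help. In the spirit of Perron's examples of
nonuniform stability \cite{perron}, take $g(t)=t^2\sin^2t$. The solution
of \eqref{example} with $x(0)=0$ and $U(0)=1$ has
\begin{align*}
 x(t)=e^{-t-g(t)}\int_0^te^{g(\tau)}\,\mathrm{d}\tau .
\end{align*}
For an integer $k\ge1$, we have $g(k\pi)=0$, while $g\ge(k-1)^2\pi^2/2$ on
$[k\pi-3\pi/4,\,k\pi-\pi/4]$. Therefore
\begin{align*}
 x(k\pi)\ge\frac{\pi}{2}\exp\Big(\frac{(k-1)^2\pi^2}{2}-k\pi\Big)
 \to\infty\quad(k\to\infty).
\end{align*}
Since \eqref{example} is linear, this solution $s(t)$ is the variation of
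the family of solutions $\theta s(t)$. If \eqref{example} were
contracting, \eqref{product} would keep it bounded for $t\ge0$. So
\eqref{example} is not contracting in any uniformly positive definite
metric.

\section{CONCLUSION}

We have reproved the contraction theorem of \cite{shima}, under the
hypotheses used there, from the product rule and one completed square. The
proof gives a sharp bound on the weight of the optimizer metric. We have
also shown that the upper bound on the plant metric, which the original
proof uses, cannot be left out of the statement.

\end{document}
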